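# The Exact Price of Anarchy with Monetary Transfers and a Core of Limited Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network formation game of Meirom, Mannor and Orda, in which the major players form a clique, the minor players outnumber them, and the ends of a link may share its cost. Let $\rho$ be the price of a major–minor link divided by the total importance of the clique. When link costs are sublinear in the number of minor players, we show that the worst asymptotic price of anarchy subject to $\rho\le r+o(1)$ is exactly $2+\lfloor r\rfloor/2$, for every $r\ge0$. For arbitrary link costs, it is at most $\rho/2+8$. The lower bounds use link costs that grow with the network. They show that the bound of $3/2$ given for fixed costs has no version that is uniform in the costs.

## 1. Introduction

The Internet has a small, densely connected core and a large periphery of Autonomous Systems (ASs) that pay to reach it. If an AS lies too far from the core, it will buy a shortcut, so the core limits how inefficient the network can be. The strength of this effect depends on what the core is worth, compared with the price of a link.

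Network formation games make such questions precise. In the game of Fabrikant et al. [6], identical players pay for their links and for their distances to others. Corbo and Parkes [4] required both ends to consent to a link. For $N$ players and link cost $\alpha$, the price of anarchy then has order $\min\{\sqrt\alpha,N/\sqrt\alpha\}$ [4, 5], and on trees it improves under stronger forms of cooperation [7].

Meirom, Mannor and Orda [9] added a core of major players and allowed monetary transfers. For large networks they give the bound $3/2$ on the price of anarchy, and stress that it involves no parameter of the game [9, Section 5.1; 10]. Their argument lets the core grow while the costs stay fixed. It does not say what happens when the minor players' link cost keeps pace with the core.

The closest lower bound is due to Alimi, Bilò, Gawendowicz and Lenzner [2], who showed that the price of anarchy of the game of [6] is unbounded. As in distance-uniform graphs [8], almost all pairs in their networks are at the same distance $D$. In addition, each link is the only first step towards many *private* targets, an idea that we borrow. Their estimates also give stability with transfers for identical players, so unboundedness alone is not new. However, their $D$ is even, and a core placed at one of their nodes would be at least $D$ hops from most players. This forces $\rho>D-2$. The exact answer requires $\rho$ close to $D-3$, for both parities of $D$.

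We determine how the worst case depends on $\rho$. Throughout, the major players can afford their clique and are fewer than the minor players. Our contributions are the following:

- For sublinear link costs and $\rho\le r+o(1)$, we bound the price of anarchy by $2+\lfloor r\rfloor/2+o(1)$. For all link costs, we bound it by $\rho/2+8$.
- We construct stable networks that attain the first bound for every $r\ge0$. For $r\ge1$, the importance and the link cost of a major player may be any admissible constants, and the only cost that grows is that of the minor players.

Our examples do not contradict the bound of [9] for fixed costs. They show exactly what remains of it when costs may grow sublinearly.

Section 2 presents the model. Section 3 proves the upper bounds, Section 4 gives the construction and the main theorem, and Section 5 concludes. One example is verified in the appendix.

## 2. Model

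### 2.1 Basic model

There is a set $T_A$ of $m$ major (type-A) players and a set $T_B$ of $n$ minor (type-B) players. A major player $i$ has importance $A_i=A$ and link cost $c_i=c_A$. A minor player has $A_i=1$ and $c_i=c_B$. We always assume
$$1<c_A<A,\qquad c_A\le c_B,\qquad 1\le m<n.$$
The first two conditions are those of [9]. The hop distance is $d(i,j)$, and $x_+=\max\{x,0\}$.

**Definition 1.** The cost of player $i$ is $C(i)=c_i\deg(i)+\sum_jA_j\,d(i,j)$. The social cost is $\mathcal S=\sum_iC(i)$, and its minimum is $\mathcal S_{optimal}$. Set
$$c=\frac{c_A+c_B}{2},\qquad \rho=\frac{2c}{Am}.$$

### 2.2 Utility transfer

With transfers, only the joint cost of the two ends of a link matters. The *price* of link $ij$ is $c_i+c_j$. The *gain* of $i$ from adding it is
$$\sum_wA_w\big(d(i,w)-1-d(j,w)\big)_+ .$$
The *loss* of $i$ from removing a link is the resulting increase in $\sum_wA_w\,d(i,w)$.

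**Definition 2** ([3, 9]). A connected network is *stabilizable* if the two gains from any missing link sum to at most its price, and the two losses from any existing link sum to at least its price. The price of anarchy, $PoA$, is the largest value of $\mathcal S/\mathcal S_{optimal}$ over stabilizable networks.

Our examples satisfy all these conditions strictly. The next facts appear in [9], and we include their short proof. Put $K=m(m-1)(c_A+A)$.

**Lemma 3.** In a stabilizable network the major players form a clique. If $2c<A+1$, then $PoA=1$. Otherwise,
$$\mathcal S_{optimal}=K+n\big[2(n-1)+2(A+1)m+(2c-A-1)\big].\tag{1}$$

*Proof.* Two unlinked major players would gain at least $2A>2c_A$.

A pair $i,j$ contributes $A_i+A_j+c_i+c_j$ to $\mathcal S$ if it is linked, and at least $2(A_i+A_j)$ otherwise. If $2c<A+1$, a stabilizable network contains every major–minor link. It then has no minor–minor link, since the total loss would be $2<2c_B$. Every pair makes its least possible contribution.

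Now let $2c\ge A+1$. The major pairs contribute at least $K$. A connected network has at least $n$ links with a minor end, and each such pair contributes at least $2(A_i+A_j)+2c-A-1$. This gives (1) as a lower bound. It is attained by attaching all minor players to one member of the clique. ∎

From now on we assume $2c\ge A+1$.

**Definition 4.** A sequence of games is *large* if $n\to\infty$ and $c/n\to0$. For $r\ge0$, let $\Phi(r)$ be the supremum of $\limsup PoA$ over large sequences with $\limsup\rho\le r$.

## 3. Monetary transfers - Upper bounds

Fix a stabilizable network and an integer $L>\rho$. We first bound the distances, and then the expense of the links.

### 3.1 The type-A clique

One link brings a player within two hops of the whole clique. Hence the clique is close to everybody, and a link to it is also a shortcut to everybody.

**Lemma 5.** Every player is within $L+1$ hops of at least $(1-\rho/L)m$ major players, and within $L+2$ hops of all of them. For every player $z$,
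$$\sum_{w\in T_B}\big(d(z,w)-L-3\big)_+\le2c,\qquad \sum_{w\in T_B}\big(d(z,w)-L-2\big)_+\le\frac{2cL}{L-\rho}.$$

*Proof.* Suppose $f>0$ major players are at distance at least $L+2$ from a minor player. Its gain from linking to one of them is at least $ALf$. Thus $f\le\rho m/L<m$, and the first statement follows because $T_A$ is a clique.

Both sums vanish if $z$ is major. If $z$ is minor, then every major player $a$ satisfies
$$\sum_{w\in T_B}\big(d(z,w)-1-d(a,w)\big)_+\le2c,$$
the left side being zero if $za$ is a link. Using $d(a,w)\le L+2$ gives the first inequality. For the second, average over $a$ and keep only the terms with $d(a,w)\le L+1$. ∎

### 3.2 Equilibria's properties

A link survives only if the detours it prevents pay for it. A player with many neighbors usually has a short detour, while a player with few neighbors has few links to pay for.

**Lemma 6.** Let $\ell\in\{L+2,L+3\}$ and $\lambda\ge1$. Suppose $\sum_{w\in T_B}(d(z,w)-\ell)_+\le X$ for every player $z$. Then
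$$\mathcal S\le K+n\Big[(\ell+\lambda)(n-1)+(L+2)(A+1)m+2c_B+X+\frac{6(2L+2-\ell)c_B}{\lambda}\Big].$$

*Proof.* In the spirit of the tree argument of [1], we pay separately for a *backbone*. It consists of the clique and, for each minor player, the first link of a shortest path to $T_A$. Its links outside the clique cost at most $2c_Bn$.

Call a minor player *light* if its degree is at most $\Delta=\lambda(n-1)/(2c_B)$, and *heavy* otherwise. Charge each light player the full price of its links, which is at most $\lambda(n-1)$. Its distances to minor players sum to at most $\ell(n-1)+X$.

Charge each remaining link to the losses of its ends, which cover its price. For a player $u$ that is not light, let $d'(u,w)$ be the largest distance from $u$ to $w$ after removing at most one non-backbone link at $u$. For a given $w$, at most one link at $u$ affects this distance. So the distance cost of $u$ and its charges together are at most $\sum_wA_w\,d'(u,w)$.

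The backbone bounds both $d$ and $d'$ by $1$ for major pairs, by $L+2$ for mixed pairs, and by $2L+3$ for minor pairs. The clique and the mixed pairs therefore contribute at most $K+(L+2)(A+1)mn$.

It remains to sum $d'(u,w)$ over heavy $u$ and minor $w\ne u$. Fix a breadth-first tree $\tau_w$ rooted at $w$. We claim that every neighbor $z$ of $u$ satisfies
$$d'(u,w)\le\ell+1+(d(z,w)-\ell)_++(2L+2-\ell)\,\mathbf 1[uz\in\tau_w].\tag{2}$$
If $uz\in\tau_w$, the right side is at least $2L+3$. Otherwise $z$ is not a descendant of $u$, because an adjacent descendant is a child. Then $u$ has two paths to $w$ with different first links: its own tree path, and $uz$ followed by the tree path of $z$. Both have length at most $1+d(z,w)$, which proves (2).

Average (2) over the neighbors of $u$ and sum over $w$. All terms but the last contribute at most $(\ell+1)(n-1)+X$ for each $u$. In a fixed tree $\tau_w$, the minor players other than $w$ have $n-1$ parent links and at most $n+m-1\le2(n-1)$ child links. Hence
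$$\sum_{u\ne w\text{ heavy}}\frac{\deg_{\tau_w}(u)}{\deg(u)}\le\frac{3(n-1)}{\Delta}=\frac{6c_B}{\lambda}.$$
Summing over the $n$ roots completes the proof. ∎

### 3.3 Price of Anarchy

**Theorem 7.** Every game of Section 2 satisfies:

a) $\displaystyle PoA\le\frac{L+3}{2}+\Big(6L+2+\frac{L}{L-\rho}\Big)\frac cn$ for every integer $L>\rho$;

b) $PoA\le\rho/2+8$.

*Proof.* a) Apply Lemma 6 with $\ell=L+2$, $\lambda=1$ and $X=2cL/(L-\rho)$. Use $c_B\le2c$, and note that (1) gives $\mathcal S_{optimal}\ge K+2n[n-1+(A+1)m]$.

b) Take $L=\lfloor\rho\rfloor+1$, $\ell=L+3$, $\lambda=12$ and $X=2c$. Since $\rho(A+1)m\le4c$, the bracket in Lemma 6 is at most
$$(\rho+16)(n-1)+3(A+1)m+(\rho+10)c.$$
The bracket in (1) is at least $2(n-1)+(A+1)m+2c$. Compare the two term by term. ∎

Part (a) charges a typical ordered pair $L+2$ for distance and $1$ for links. We next show that both charges can be attained together.

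## 4. Monetary transfers - Lower bounds

Almost all players in our network are *stubs*, grouped into regions. Stubs of different regions are $D$ hops apart. Each stub buys links to many providers, and each provider is its only good route to a block of regions. The difficulty is the network behind the providers. All its nodes are players, so none may want a shortcut, and each of its links must be worth a full price.

### 4.1 Setup & Definitions

Fix integers $D\ge4$ and $q\ge D^2$, a prime $p>10q$, and integers $k\ge1$ and $m>pq$. The set of *regions* is $R=\{1,\dots,q\}\times\mathbb Z_p$. For $t=(t_1,t_2)\in R$ and $b\in\mathbb Z_p$, define the *block*
$$P(t,b)=\{(\xi,\,t_1\xi+b):1\le\xi\le q\}.$$
The $p$ blocks of $t$ partition $R$.

If $s\ne t$, the block of $t$ containing $s$ and the block of $s$ containing $t$ share at most one region. Indeed, if $s_1\ne t_1$, their slopes differ. If $s_1=t_1$, they are different blocks of the same partition.

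Call $(t,b)$ *clear* of a set if $P(t,b)\cup P(t,b+1)$ misses that set. Each region excludes two values of $b$. So for every $t$ and every set of at most $3q$ regions, some $(t,b)$ is clear of the set.

Each node $v$ will have a *color* $J_v\subseteq R$ and a *shape* $h_v:R\to\mathbb Z_{\ge0}$. Its *label* is
$$g_v=\max\{h_v,\mathbf 1_{J_v}\}.$$
We intend $v$ to be $D-g_v(t)$ hops from the stubs of region $t$. We say that $v$ *advances* to $t$ if it has a neighbor $y$ with $g_y(t)=g_v(t)+1$.

Let $e_t$ be the indicator of $t$. The *depth* of $h$ is $\sum_t(h(t)-1)_+$. A shape is *small* if it has depth at most $D-3$ and at most $D$ nonzero entries. Its entries are then at most $D-2$, and if one equals $D-2$, all others are at most $1$.

We first build the *frame*, in five steps.

1. **Clique.** The $m$ major players form a clique and have color $R$. For each region $t$, one of them, $a_t$, has shape $2e_t$. The rest have shape $0$; fix one and call it $a_0$. All other nodes are minor.

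2. **Stubs and access nodes.** Region $t$ has $k$ stubs, with shape $De_t$ and empty color. It has $p$ *access nodes* $(t,b)$, with shape $(D-1)e_t$ and color $P(t,b)$. Each stub is linked to all access nodes of its region.

3. **Trunks.** For each pair of regions $\{s,t\}$, add a path $v_1,\dots,v_{D-1}$. Here $v_1$ is the access node of $t$ whose color contains $s$, and $v_{D-1}$ is the access node of $s$ whose color contains $t$. Each inner node $v_i$ is new and has shape $(D-i)e_t+ie_s$.

4. **Relays.** For each small shape $h$ and each $J\subseteq R$ with $q\le|J|<2q$, add a *relay* $[h,J]$ with that shape and color. If $h(t)=D-2$ for some $t$, link the relay to one access node $(t,b)$ that is clear of $J\cup\operatorname{supp}h$. Such a relay is *attached*.

5. **Uplinks.** From each access node of $t$, add a path of length $D-3$ to $a_t$. From each unattached relay, add a path of length $D-3$ to $a_0$. From each inner trunk node, add a path of length $D-2$ to $a_0$. Inner nodes are new. If the origin has shape $h$, the node $i$ steps along has shape $(h-i)_+$. This agrees with the shape of the major player at the end.

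The inner nodes of trunks and uplinks still need colors. A *piece* consists of the minor nodes of either a trunk together with the uplinks of its inner nodes, or the uplink of an access node or relay. Each inner node lies in one piece, and a piece has at most $D^2$ nodes.

On the uplink of $(t,b)$, give the first inner node, if there is one, the color $P(t,b+1)$. Color the other inner nodes in turn. Give each a set of $q$ regions that avoids all colors already in its piece, and avoids $P(t,b+1)$ for every access node $(t,b)$ of that piece. This is possible, as fewer than $2q(D^2+2)$ regions are excluded. We obtain:

> **(P)** The colors in a piece are pairwise disjoint, except that the ends of a trunk may share one region. The shapes in a piece are supported on a common set of at most $D$ regions.

Finally, we supply the missing routes. Let $x$ be a frame node that is neither a stub nor major, and let $t$ be a region to which $x$ does not advance within the frame. For each such pair, add a *connector* owned by $x$, with empty color and shape $h'$, where
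$$h'(t)=g_x(t)+1,\qquad h'(s)=(h_x(s)-1)_+\quad(s\ne t).$$
Link it to $x$, to a *lead* $z$, and to *fillers*, chosen as follows.

- If $h'(t)=D-2$, the lead is an access node of $t$ that is clear of $J_x\cup\operatorname{supp}h'$.
- Otherwise the lead is $[h'',J]$, where $J$ is any set of $q$ regions disjoint from $J_x$. The shape $h''$ is obtained from $h'$ by raising entry $t$ by one and lowering by one every other entry that is at least $2$. It has the same support as $h'$.
- Split $R\setminus(J_x\cup J_z)$ into sets $J$ with $q\le|J|<2q$. The fillers are the relays $[h',J]$.

The colors of a connector's neighbors thus partition $R$. The next lemma ensures that the required relays exist.

**Lemma 8.** The shapes $h'$ and $h''$ used above are small.

*Proof.* The shape of $x$ has depth at most $D-2$, so $h'$ and $h''$ have at most $D-1$ nonzero entries.

For the depth, start with a function of depth at most $D-3$. Raise one entry by one, to at most $D-2$, and lower every other entry that is at least $2$. The depth remains at most $D-3$. Indeed, either some entry is lowered, or only the raised entry contributes.

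If $x$ is a relay or an inner uplink node, then $g_x$ has depth at most $D-3$. If $g_x(t)=D-2$, it already advances to $t$, through its attachment or backwards along its uplink. So $g_x(t)\le D-3$, and the observation applies to $h'$.

An access node advances within the frame wherever its label is positive, through a stub or a trunk. Hence $h'(t)=1$, and $h'$ has depth $D-3$.

An inner trunk node advances to both regions of its trunk. Hence $h'(t)\le2$, and $h'$ has depth at most $(D-2)-2+1=D-3$.

Lastly, $h''$ is used only if $h'(t)\le D-3$, so the observation applies to it too. ∎

Call the resulting network $G$. The number $n_0$ of its minor players that are not stubs does not depend on $k$ or $m$.

### 4.2 Results

We first check that the labels give the true distances, and that the clique is within $D-1$ hops of everybody.

**Lemma 9.** Let $w$ be a stub of region $t$. Every path from a node $v$ to $w$ has length at least $D-g_v(t)$, and $d(v,w)=D-g_v(t)$ unless $v$ is another stub of $t$. Every player is within $D-1$ hops of every major player.

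*Proof.* Shapes of adjacent nodes differ by at most one in each entry, with three possible exceptions: two major players, the first or last link of a trunk, and a connector and its owner. In each exception the entries are $0$ and $2$, and the color raises the $0$ to $1$. So labels of adjacent nodes differ by at most one in each entry, which gives the lower bound.

Next, every node other than a stub of $t$ advances to $t$:

- A stub uses its access node whose color contains $t$.
- The player $a_t$ goes backwards along an uplink, and the other major players use $a_t$.
- Any other frame node advances within the frame or through its connector.
- A connector uses its lead for the region for which it was created, and its owner for the rest of its support. For any other region, it uses the neighbor whose color contains that region.

Only access nodes of $t$ have label $D-1$ at $t$. Repeated advances therefore reach one of them, and it is adjacent to $w$. This proves the equality.

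For the last statement, it suffices to reach the clique in $D-2$ hops. This is clear for nodes on uplinks. Access nodes and unattached relays need only $D-3$ hops, and every remaining minor node is adjacent to one of these. For stubs and attached relays this holds by construction. A connector with an entry $D-2$ advances to an access node, and any other connector has unattached fillers. ∎

For a link $xy$, call a region $t$ *private* to $(x,y)$ if $g_y(t)=1$, while $x$ and all its other neighbors have label $0$ at $t$. By Lemma 9, removing $xy$ moves all $k$ stubs of such a region farther from $x$.

**Lemma 10.** Every link outside the clique can be written as $xy$ so that at least $q-D-1$ regions are private to $(x,y)$.

*Proof.* If $x$ is a stub of $t$, all of $J_y\setminus\{t\}$ is private. If $x$ is a connector, the colors of its neighbors are disjoint. Its shape and theirs are supported on a common set of at most $D+1$ regions, and the rest of $J_y$ is private.

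Now let $xy$ be a frame link, where $x$ is neither a stub nor major. Suppose $t\in J_y$ and $g_x(t)=0$. Then $x$ advances to $t$ within the frame, so all connectors owned by $x$ have label $0$ at $t$. If $x$ is a relay, so do the connectors that use it as a lead or filler, because their support is $\operatorname{supp}h_x$. Connectors can thus be ignored, except those whose lead is an access node $x$. There are three cases.

1. *The first link of the uplink of an access node $x=(t,b)$.* Here $J_y\supseteq P(t,b+1)$. The labels of $x$, its stubs and its trunk neighbors vanish on $P(t,b+1)\setminus\{t\}$. By clearness, so do the labels of relays attached to $x$ and of connectors whose lead is $x$. This gives at least $q-1$ private regions.

2. *The attachment of a relay $x$.* The relay has no other frame neighbor, and by clearness all of $J_y$ is private.

3. *Any other link of a trunk or uplink.* On a trunk, choose $x$ to be an inner node. On an uplink, choose the end nearer the origin. All frame neighbors of $x$ other than $y$ then lie in its piece; here we use that uplinks of inner trunk nodes have length at least two. If $y$ is minor, (P) leaves at least $q-D-1$ private regions in $J_y$. If $y$ is major, $x$ has at most one other frame neighbor, and at least $pq-4q-D$ regions are private. ∎

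An existing link is therefore worth about $q$ regions. A new link will be worth only $O(D)$ regions, in addition to its value as a route to the clique.

**Proposition 11.** The network $G$ is stabilizable if
$$k\ge2Dn_0+A,\qquad 2c_B=k(q-D-2),\qquad (D-3)Am+2kD\le c_B.\tag{3}$$

*Proof.* Removing a clique link causes a total loss of at least $2A>2c_A$. By Lemma 10, removing any other link causes a loss of at least $k(q-D-1)>2c_B$.

Let $u,v$ be nonadjacent. At least one is minor, so the price of $uv$ exceeds $c_B$. Together they save $(|d(u,w)-d(v,w)|-1)_+$ hops on a target $w$. We consider three kinds of targets.

*Stubs.* Every node is within $D$ hops of every stub. So $u$ saves at most $(g_v(t)-1)_+$ hops on a stub of $t$. Labels have depth at most $D-1$, so the two players gain at most $2k(D-1)$ on stubs.

*Other minor players.* The diameter is at most $2D$, so these contribute at most $2Dn_0$.

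*Major players.* Both $u$ and $v$ are within $D-1$ hops of each major player. The saving is at most $D-3$ hops, or $D-2$ if that player is $u$ or $v$. These contribute at most $(D-3)Am+A$.

By (3), the total gain is less than $c_B$. ∎

**Theorem 12.** Fix $r\ge1$ and constants $1<c_A<A$. There is a large sequence of games with these values of $c_A$ and $A$, with $m\to\infty$, $m/n\to0$ and $\rho\to r$, for which
$$\liminf PoA\ge2+\lfloor r\rfloor/2.$$

*Proof.* Put $D=\lfloor r\rfloor+3$ and let $q\to\infty$. For each $q$, choose a prime $p>10q$ and set
$$c_B=\frac{k(q-D-2)}2,\qquad m=\Big\lfloor\frac{c_B-2kD}{rA}\Big\rfloor,$$
with $k$ large enough that $k\ge2Dn_0+A$ and $m>pq$. Since $D-3\le r$, condition (3) holds.

We have $\rho\to r$ and $n=kpq+n_0\sim kpq$. Both $c/n$ and $m/n$ are $O(1/p)$, so (1) gives $\mathcal S_{optimal}\sim2n^2$.

Distances between stubs contribute at least $D\cdot kpq\,(kpq-k)\sim Dn^2$ to the social cost of $G$. Each stub has $p$ links of price $2c_B$, and these contribute
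$$kpq\cdot p\cdot k(q-D-2)\sim n^2.$$
Hence $\liminf PoA\ge(D+1)/2$. ∎

The remaining range, $r<1$, corresponds to $D=3$ and needs a separate network.

**Example 13.** Let $p>13$ be a prime with $p\equiv1\pmod3$, and let $\Omega$ be the subgroup of order three in $\mathbb F_p^*$. Put
$$k=p^2,\qquad c_A=c_B=(3k-1)/2,\qquad A=2k,\qquad m=\lfloor\sqrt p\rfloor.$$
Each region $t\in\mathbb F_p$ has $k$ stubs, one hub, and an access node $(t,Q)$ for each coset $Q$ of $\Omega$. The hub and the access nodes are linked to all other nodes of their region. The major players form a clique and are linked to all hubs. For $s\ne t$, a trunk link joins $(t,(s-t)\Omega)$ to $(s,(t-s)\Omega)$.

The appendix shows that this network is stabilizable. As $p\to\infty$, we have $n\sim kp$, and $c/n$, $Am/n$ and $\rho$ tend to zero. Distances between stubs cost $(3+o(1))n^2$, and the links of stubs cost $kp\cdot\frac{p-1}{3}(3k-1)\sim n^2$. By (1), $\liminf PoA\ge2$.

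We can now state the main result.

**Theorem 14.** Under the assumptions of Section 2, with $c=o(n)$ as in Definition 4,
$$\Phi(r)=2+\frac{\lfloor r\rfloor}{2}\qquad\text{for every }r\ge0.$$
Without the restriction $c=o(n)$, for every $r>0$ the supremum of $PoA$ over games with $\rho\le r$ lies between $r/2+3/2$ and $r/2+8$.

*Proof.* Apply Theorem 7(a) with $L=\lfloor r\rfloor+1$. Along a large sequence with $\limsup\rho\le r$, the difference $L-\rho$ is eventually bounded away from zero, so the error term vanishes. The matching lower bound is Theorem 12 for $r\ge1$, and Example 13 for $r<1$.

In the second statement, the upper bound is Theorem 7(b). For the lower bound, use $\Phi(\lceil r\rceil-1)=(\lceil r\rceil+3)/2$ and $\lceil r\rceil-1<r$. ∎

## 5. Conclusions

How heavy must the core be for transfers to keep a network efficient? For sublinear link costs, the worst-case guarantee is set by the number of whole times that the weight of the core fits into the price of a link to it. Each additional multiple allows one more hop between typical players and adds $1/2$ to the price of anarchy. A large number of major players is not sufficient by itself. For $r\ge1$, the effect relies on unequal link costs, since $c_A=c_B$ forces $\rho<2/m$.

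Two questions remain. When link costs may be comparable to the number of players, our bounds differ by an additive constant. Also, our analysis is static and concerns single-link deviations. We do not know whether the arrival dynamics of [9], under some pricing rule, can reach networks as costly as these.

## References

1. S. Albers, S. Eilts, E. Even-Dar, Y. Mansour and L. Roditty. On Nash equilibria for a network creation game. SODA 2006.
2. M. Alimi, D. Bilò, H. Gawendowicz and P. Lenzner. The price of anarchy of the sum network creation game is not constant. arXiv:2612.27395, 2026.
3. F. Bloch and M. O. Jackson. Definitions of equilibrium in network formation games. *International Journal of Game Theory* 34, 2006.
4. J. Corbo and D. Parkes. The price of selfish behavior in bilateral network formation. PODC 2005.
5. E. D. Demaine, M. Hajiaghayi, H. Mahini and M. Zadimoghaddam. The price of anarchy in network creation games. *ACM Transactions on Algorithms* 8(2), 2012.
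6. A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou and S. Shenker. On a network creation game. PODC 2003.
7. T. Friedrich, H. Gawendowicz, P. Lenzner and A. Zahn. The impact of cooperation in bilateral network creation. arXiv:2207.03798, 2022.
8. M. Lavrov, P.-S. Loh and A. Messegué. Distance-uniform graphs with large diameter. arXiv:1703.01477, 2017.
9. E. A. Meirom, S. Mannor and A. Orda. Network formation games with heterogeneous players and the Internet structure. EC 2014; arXiv:1307.4102.
10. E. A. Meirom, S. Mannor and A. Orda. Strategic formation of heterogeneous networks. arXiv:1604.08179, 2016.

## Appendix: Detailed proof for Example 13

Every link has price $3k-1$.

**Additions.** The diameter is three, and every player is within two hops of every major player. So a new link $uv$ brings $u$ closer only to $v$ and to minor neighbors of $v$.

A minor player has at most $k+p$ minor neighbors. Two minor players therefore gain at most $2(k+p+2)<3k-1$. A major player has $p$ minor neighbors, so a mixed pair gains at most $A+p+1<3k-1$.

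**Removals.** We show that every removal causes a total loss of at least $3k$.

- For a clique link, the loss is at least $2A$.
- For a hub–major link, the hub loses at least $A$. The major player loses at least $k$ on the hub's stubs.
- For any other link of a hub, the other end moves away from every major player and loses at least $Am$.
- For a link from a stub to $(t,Q)$, no other neighbor of the stub is within two hops of the stubs in the three regions $t+Q$. The loss is at least $3k$.

Links between access nodes remain. If $1\ne\omega\in\Omega$, then $(1-\omega)^2=-3\omega$. Hence every nonzero $\delta\in Q-Q$ satisfies $\delta^6=-27\alpha^6$ for $\alpha\in Q$. Since $p>13$, we have $-27\ne1$ and $27^2\ne1$ in $\mathbb F_p$. It follows that $Q$ misses $Q-Q$. It also follows that, for any cosets $Q$ and $Q'$, either $Q'$ misses $Q-Q$ or $Q$ misses $Q'-Q'$.

Let $x=(t,Q)$ and $s\ne t$. A trunk neighbor $(s',-Q)$ of $x$, with $s'\ne s$, is within two hops of the stubs of $s$ only if $s\in s'-Q$. This implies $s-t\in Q-Q$. Inside region $t$, only $(t,(s-t)\Omega)$ is within two hops of these stubs.

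Removing a trunk link thus raises the distance from each end to the $k$ stubs of the other region from two to at least four. The total loss is at least $4k$.

For a link between $(t,Q)$ and $(t,Q')$, name the ends so that $Q'$ misses $Q-Q$. Its removal raises the distance from $(t,Q)$ to the $3k$ stubs of the regions $t+Q'$ from three to at least four. ∎
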